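\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[numbers]{natbib}
\usepackage[margin=2.4cm]{geometry}
\usepackage[parfill]{parskip}
\usepackage[pdfborder={0 0 0}]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\Ef}{E_{\mathrm{fact}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Error Bounds and Scaling Limits for \\ Masked Diffusions by Counting Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
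Masked diffusion models save model evaluations by drawing several tokens at once, as if they were conditionally independent. For tokens unmasked in random order, Lavenant and Zanella proved a dimension-free bound on the resulting factorization error and computed its two scaling limits. We give shorter, elementary proofs of these three theorems, with the same constants and no additional assumptions. A telescoping product writes the error as a sum of non-negative terms, one for each pair of tokens unmasked in the same step. The bound follows by counting the partners of a token, and the limits by counting the pairs in a block. The hardest case, that of bounded block sizes, originally relied on weak convergence and disintegration of measures. Here it reduces to one summation by parts.
\end{abstract}

\section{Setting, background and aims}

Let $\pi$ be a probability distribution on $\sX^N$, with $\sX$ a finite set of tokens. A masked diffusion model \citep{austin2021,shi2024,sahoo2024} produces an approximate sample $\bx=(x_1,\dots,x_N)$ from $\pi$ in $K$ steps, typically with $K<N$. It splits $\{1,\dots,N\}$ into blocks $z_1,\dots,z_K$. At step $k$ it draws the tokens $x_i$, $i\in z_k$, independently of each other, each from its conditional law given the tokens indexed by $\bz_{<k}=z_1\cup\dots\cup z_{k-1}$. Dependence within a block is therefore lost. We study this loss in the framework of \citet{LZ}, whose notation we keep.

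\paragraph{Unmasking in random order}
A \emph{schedule} is a sequence $\ba$ of integers $0=a_0\le a_1\le\dots\le a_K=N$. Its block sizes are $s_k=a_k-a_{k-1}$, and $s_{\max}=\max_k s_k$. The schedule, including its length $K$, may be random. Given the schedule, each $z_k$ is a uniformly chosen set of $s_k$ coordinates among those still masked. Equivalently,
\begin{equation}\label{eq:order}
z_k=\{\sigma_j : a_{k-1}<j\le a_k\},
\end{equation}
where $\sigma$ is a uniform permutation of $\{1,\dots,N\}$. In all expectations below, $\bx\sim\pi$, $\sigma$ and $\ba$ are independent. We write $\bx_z=(x_i)_{i\in z}$ and $\bx_{-i}=(x_j)_{j\neq i}$, as well as $\sigma_{\le i}=\{\sigma_1,\dots,\sigma_i\}$ and $\sigma_{<i}=\sigma_{\le i-1}$.

\paragraph{The factorization error}
The quantity of interest is the expected sum of the conditional total correlations of the blocks:
\begin{equation}\label{eq:Efact}
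\Ef=\E[A(\ba)],\qquad
A(\ba)=\sum_{k=1}^K\E_{\bx,\sigma}\left[\log\frac{\pi(\bx_{z_k}|\bx_{\bz_{<k}})}{\prod_{i\in z_k}\pi(x_i|\bx_{\bz_{<k}})}\right].
\end{equation}
If $p_{\bz}$ is the law of the output when the blocks are $\bz=(z_1,\dots,z_K)$, then $\Ef=\E[\mathrm{KL}(\pi\|p_{\bz})]$. By convexity, $\Ef$ thus bounds the relative entropy of $\pi$ with respect to the law of the output. Using learned conditionals adds a separate term \citep[Prop.~2]{LZ}, which plays no role here. The strength of dependence in $\pi$ is measured by
\[
D(\pi)=\frac1N\sum_{i=1}^N\E\left[\log\frac{\pi(x_i|\bx_{-i})}{\pi(x_i)}\right],
\]
the average mutual information between one token and all the others.

\paragraph{Aim and contributions}
\emph{Our aim is to prove the three theorems of \citep{LZ} as simply as possible.} The statements are theirs, and our contribution lies in the proofs.
\begin{enumerate}
\item (Error bound, Theorem~\ref{thm:bound}.) The original proof introduces the information profile of $\pi$ and shows that it is monotone, identifies $A$ with the error of a Riemann sum of the profile, and rearranges a triple sum to pass to its increments \citep[Lemmas 5, 6 and 8]{LZ}. We replace these three lemmas by one telescoping computation (Lemma~\ref{lm:pairs}) that does not involve the profile.
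\item (Diverging block sizes, Theorem~\ref{thm:diverging}.) As in \citep{LZ}, the limit is that of a Riemann sum. Counting pairs produces this sum directly.
\item (Bounded block sizes, Theorem~\ref{thm:bounded}.) The gain is largest here. The original proof identifies the limiting empirical distribution of the block sizes. It uses weak compactness, disintegration, a lemma on rounded linear sequences, a separate treatment of integer slopes and the Lebesgue differentiation theorem. We need none of these: the number of pairs in a block is an affine function of the rounding errors, so their effect can be summed by parts.
\end{enumerate}
No result of \citep{LZ} is used in the proofs. From information theory we need only that conditional mutual information is non-negative and that $D(\pi)\le\log|\sX|$, the latter because mutual information is at most entropy \citep[Ch.~2]{CT}.

\paragraph{Related work}
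A bound of this type was first obtained by \citet{LiCai}, through a recursion on the block size, with $2^{\lceil\log_2s_{\max}\rceil}$ in place of $s_{\max}$. \citet{CCL} found the Riemann sum representation independently of \citep{LZ}, and from it they recover the bound of \citep{LiCai} in a few more lines. As a formula, Lemma~\ref{lm:pairs} is equivalent to that representation (Remark~\ref{rk:profile}), and its coefficients are the conditional mutual informations used by \citet{SZ}. What differs is that we derive it directly and keep it as a sum over pairs. Combining the chain rule with exchangeability in this way is a known device, used for finite de Finetti theorems by \citet{BH} and \citet{BGK}. Integral representations and scaling limits for samplers with binomial block sizes, where no rounding occurs, are given in \citep{SZ,W}.

\section{Error decomposition and upper bound}

\subsection{Writing the factorization error as a sum over pairs}

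For $1\le i<j\le N$, let
\begin{equation}\label{eq:delta}
\delta_i=\E\left[\log\frac{\pi(x_{\sigma_j}|\bx_{\sigma_{\le i}})}{\pi(x_{\sigma_j}|\bx_{\sigma_{<i}})}\right].
\end{equation}
The right-hand side does not depend on $j$, because $(\sigma_1,\dots,\sigma_i,\sigma_j)$ has the same law for every $j>i$. For fixed $\sigma$, the expectation over $\bx$ is the conditional mutual information between $x_{\sigma_i}$ and $x_{\sigma_j}$ given $\bx_{\sigma_{<i}}$. Hence $\delta_i\ge0$.

\begin{lemma}\label{lm:pairs}
For every distribution $\pi$ and every schedule $\ba$,
\begin{equation}\label{eq:pairs}
D(\pi)=\sum_{i=1}^{N-1}\delta_i
\qquad\text{and}\qquad
A(\ba)=\sum_{k=1}^K\ \sum_{a_{k-1}<i<j\le a_k}\delta_i\,,
\end{equation}
where the innermost sum runs over pairs $(i,j)$.
\end{lemma}

\begin{proof}
With $j=N$ in \eqref{eq:delta}, the sum $\sum_i\delta_i$ telescopes to $\E[\log(\pi(x_{\sigma_N}|\bx_{-\sigma_N})/\pi(x_{\sigma_N}))]=D(\pi)$. Next, $\bz_{<k}=\sigma_{\le a_{k-1}}$, so the chain rule and the same telescoping give
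\[
\frac{\pi(\bx_{z_k}|\bx_{\bz_{<k}})}{\prod_{i\in z_k}\pi(x_i|\bx_{\bz_{<k}})}
=\prod_{a_{k-1}<j\le a_k}\frac{\pi(x_{\sigma_j}|\bx_{\sigma_{<j}})}{\pi(x_{\sigma_j}|\bx_{\sigma_{\le a_{k-1}}})}
=\prod_{a_{k-1}<i<j\le a_k}\frac{\pi(x_{\sigma_j}|\bx_{\sigma_{\le i}})}{\pi(x_{\sigma_j}|\bx_{\sigma_{<i}})}
\]
whenever $\pi(\bx)>0$. Take logarithms and expectations, and sum over $k$.
\end{proof}

\subsection{The resulting bound}

\begin{theorem}[{\citep[Thm.~7]{LZ}}]\label{thm:bound}
For blocks chosen as in \eqref{eq:order}, with any law for the schedule,
\[
\Ef\le(\E[s_{\max}]-1)\,D(\pi)\le(\E[s_{\max}]-1)\log|\sX|\,.
\]
\end{theorem}

\begin{proof}
Each $i$ shares its block with at most $s_{\max}-1$ indices $j$. As $\delta_i\ge0$, Lemma~\ref{lm:pairs} gives $A(\ba)\le(s_{\max}-1)D(\pi)$. Average over $\ba$ and use $D(\pi)\le\log|\sX|$.
\end{proof}

\begin{remark}[Link with the information profile]\label{rk:profile}
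The scaling limits of \citep{LZ} are stated through the profile $f(i)=\E[\log\pi(x_{\sigma_{i+1}}|\bx_{\sigma_{\le i}})]$, $0\le i<N$. Here too $\sigma_{i+1}$ can be replaced by any $\sigma_j$ with $j>i$, so $\delta_i=f(i)-f(i-1)$. Summing over $i$ first in \eqref{eq:pairs} then gives
\[
A(\ba)=\sum_{j=1}^{N}f(j-1)-\sum_{k=1}^Ks_kf(a_{k-1}),
\]
which is how $A$ is defined in \citep{LZ}. Thus our $A$, and the function $g^N$ below, coincide with theirs. Summing over $j$ first gives their Lemma~8.
\end{remark}

\section{Scaling limits}

\subsection{The setting and a common estimate}

For each $N$, let $\pi^N$ be a distribution on $\sX^N$ with $D(\pi^N)>0$, and denote by $A^N$ and $\delta^N_i$ the associated quantities. Define a step function on $[0,1-1/N)$ by
\[
g^N(u)=\frac{N\delta^N_i}{D(\pi^N)}\qquad\text{for }\ \frac{i-1}N\le u<\frac iN,\quad i=1,\dots,N-1 .
\]
Fix a non-decreasing curve $\alpha:[0,1]\to[0,1]$ with $\alpha_0=0$ and $\alpha_1=1$, and let $\ba^{N,K}$ be the schedule
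\[
a_k=\lceil N\alpha_{k/K}\rceil,\qquad k=0,\dots,K .
\]

\begin{assumption}\label{ass:reg}
The curve $\alpha$ is continuously differentiable, and there is a continuous $g:[0,1]\to\R_+$ such that $\sup_{[0,1-1/N)}|g^N-g|\to0$.
\end{assumption}

Each $g^N$ has integral $1$ by Lemma~\ref{lm:pairs}, so $\int_0^1g=1$. From now on $N,K\to\infty$, and every $o(1)$ is uniform in the indices $i$ and $k$.

Let $e_k=a_k-N\alpha_{k/K}\in[0,1)$ be the rounding errors, and note that $e_0=e_K=0$. The mean value theorem provides $t_k\in(\frac{k-1}K,\frac kK)$ such that
\begin{equation}\label{eq:sizes}
s_k=u_k+e_k-e_{k-1},\qquad\text{where}\quad u_k=N(\alpha_{k/K}-\alpha_{(k-1)/K})=\frac NK\,\dot\alpha_{t_k}.
\end{equation}
In particular $|s_k-u_k|<1$.

Put $w_k=g(\alpha_{t_k})$. If $a_{k-1}<i<a_k$, then $(i-1)/N$ and $\alpha_{t_k}$ both belong to $[\alpha_{(k-1)/K},\alpha_{k/K}]$, an interval of length at most $\max\dot\alpha/K$. By Assumption~\ref{ass:reg} and the uniform continuity of $g$, it follows that $g^N((i-1)/N)=w_k+o(1)$. Since block $k$ contains $\binom{s_k}2$ pairs, Lemma~\ref{lm:pairs} yields
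\begin{equation}\label{eq:count}
A^N(\ba^{N,K})=\frac{D(\pi^N)}N\sum_{k=1}^K\big(w_k+o(1)\big)\binom{s_k}2 .
\end{equation}

\subsection{The case of diverging block sizes}

\begin{theorem}[{\citep[Thm.~12]{LZ}}]\label{thm:diverging}
Let Assumption~\ref{ass:reg} hold, and let $N,K\to\infty$ with $N/K\to\infty$. Then
\[
A^N(\ba^{N,K})=\frac{D(\pi^N)}2\,\frac NK\left(\int_0^1g(\alpha_t)\,\dot\alpha_t^2\,\rmd t+o(1)\right).
\]
\end{theorem}

\begin{proof}
By \eqref{eq:sizes}, $\binom{s_k}2=\frac{N^2}{2K^2}(\dot\alpha_{t_k}^2+o(1))$. So \eqref{eq:count} becomes
\[
A^N(\ba^{N,K})=\frac{D(\pi^N)}2\,\frac NK\left(\frac1K\sum_{k=1}^Kg(\alpha_{t_k})\,\dot\alpha_{t_k}^2+o(1)\right),
\]
and the average over $k$ is a Riemann sum of a continuous function.
\end{proof}

The best curve is then found as in \citep[Prop.~13]{LZ}. Set $G(y)=\int_0^y\sqrt{g}$. By the Cauchy--Schwarz inequality, the integral in Theorem~\ref{thm:diverging} is at least $(\int_0^1\sqrt{g(\alpha_t)}\,\dot\alpha_t\,\rmd t)^2=G(1)^2$. When $g>0$, equality holds exactly for $\alpha_t=G^{-1}(tG(1))$.

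\subsection{The case of bounded block sizes}

When $N/K\to\bar s<\infty$, rounding affects the limit. Let $h_{\bar s}$ be the piecewise affine interpolation of $v\mapsto v^2$ at the points $0,1/\bar s,2/\bar s,\dots$

We call a function \emph{piecewise monotone} if $[0,1]$ can be split into finitely many intervals on each of which it is monotone, not necessarily strictly. The hypothesis in \citep{LZ} is that $\dot\alpha$ has finitely many local extrema (see also the restatement in \citep[Sec.~4.1]{SZ}). This makes $\dot\alpha$ piecewise monotone, because a continuous function that is not monotone on an interval has a local extremum in its interior.

\begin{theorem}[{\citep[Thm.~15]{LZ}}]\label{thm:bounded}
Let Assumption~\ref{ass:reg} hold with $\dot\alpha$ piecewise monotone, and let $N,K\to\infty$ with $N/K\to\bar s\in[1,\infty)$. Then
\[
A^N(\ba^{N,K})=\frac{D(\pi^N)}2\left(\bar s\int_0^1g(\alpha_t)\,h_{\bar s}(\dot\alpha_t)\,\rmd t-1+o(1)\right).
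\]
\end{theorem}

\begin{proof}
Let $B$ be the piecewise affine interpolation of $m\mapsto\binom m2$ at the non-negative integers. Its slope on $[m,m+1]$ is $m$. Put $m_k=\lfloor u_k\rfloor$. As $s_k$ is an integer and $|s_k-u_k|<1$, both $s_k$ and $u_k$ lie in $[m_k,m_k+1]$. Hence, by \eqref{eq:sizes},
\[
\binom{s_k}2=B(u_k)+m_k(e_k-e_{k-1}).
\]
Multiply by $w_k$ and sum by parts, using $e_0=e_K=0$:
\begin{equation}\label{eq:abel}
\sum_{k=1}^Kw_k\binom{s_k}2=\sum_{k=1}^Kw_kB(u_k)+\sum_{k=1}^{K-1}(w_km_k-w_{k+1}m_{k+1})\,e_k .
\end{equation}
The integers $m_k=\lfloor\frac NK\dot\alpha_{t_k}\rfloor$ are uniformly bounded and form a bounded number of monotone runs. So $m_k\ne m_{k+1}$ for only $O(1)$ indices $k$, and each of these contributes $O(1)$ to the last sum. Every other index contributes $m_k(w_k-w_{k+1})e_k=o(1)$, by the uniform continuity of $t\mapsto g(\alpha_t)$. The last sum is therefore $o(K)$.

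The $s_k$ are bounded and $B$ is uniformly continuous on bounded sets, so \eqref{eq:count} and \eqref{eq:abel} give
\begin{equation}\label{eq:limitB}
\frac{A^N(\ba^{N,K})}{D(\pi^N)}=\frac1N\sum_{k=1}^Kg(\alpha_{t_k})\,B\Big(\frac NK\dot\alpha_{t_k}\Big)+o(1)
\ \longrightarrow\ \frac1{\bar s}\int_0^1g(\alpha_t)\,B(\bar s\dot\alpha_t)\,\rmd t .
\end{equation}
Finally, $B(\bar sv)/\bar s=(\bar s\,h_{\bar s}(v)-v)/2$, since the two sides agree at the multiples of $1/\bar s$ and are affine in between. As $\int_0^1g(\alpha_t)\dot\alpha_t\,\rmd t=\int_0^1g=1$, the limit in \eqref{eq:limitB} is the stated one.
\end{proof}

\section{Extensions}

The three theorems are now proved. We close with two by-products of the argument.

\paragraph{Optimality among all schedules}
Theorem~\ref{thm:diverging} compares only schedules that come from a fixed curve, and convergence of the true minimal error is left aside in \citep[Remark~14]{LZ}. It follows quickly from Lemma~\ref{lm:pairs}, because splitting a block only removes pairs. See \citet{W} for a related result on the leading-order optimal error in the fine-partition limit.

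\begin{proposition}
Suppose that $g^N$ converges uniformly to a continuous $g>0$, and let $N,K\to\infty$ with $N/K\to\infty$. The minimum of $A^N$ over all schedules with $K$ steps is $\frac{D(\pi^N)}2\frac NK(G(1)^2+o(1))$.
\end{proposition}

\begin{proof}
Theorem~\ref{thm:diverging} with $\alpha_t=G^{-1}(tG(1))$ gives the upper bound. Conversely, take any schedule and add cuts at the multiples of $\lceil N/\sqrt K\rceil$. This does not increase $A^N$, and the new schedule $\ba$ has at most $K+\sqrt K$ blocks, all of size $o(N)$. The argument for \eqref{eq:count} thus applies to $\ba$, now with $w_k=g(a_k/N)$. Using $\min g>0$ and then the Cauchy--Schwarz inequality,
\[
\frac{A^N(\ba)}{D(\pi^N)}=\frac{1+o(1)}{2N}\sum_kw_k(s_k^2-s_k)
\ge\frac{1+o(1)}{2N}\left(\frac{(\sum_k\sqrt{w_k}\,s_k)^2}{K+\sqrt K}-N\max g\right).
\]
The Riemann sum $\frac1N\sum_k\sqrt{w_k}\,s_k$ tends to $G(1)$, uniformly over schedules, and $\max g=o(N/K)$.
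\end{proof}

\paragraph{Curves without monotonicity}
The proof of Theorem~\ref{thm:bounded} works as soon as $m_k\neq m_{k+1}$ for $o(K)$ indices. This is also the case when the set $Z=\{t:\bar s\dot\alpha_t\in\{1,2,\dots\}\}$ has Lebesgue measure zero. Indeed, if $m_k\ne m_{k+1}$, then a positive integer lies between $u_k$ and $u_{k+1}$, so $\bar s\dot\alpha$ is within $o(1)$ of that integer throughout $[\frac{k-1}K,\frac kK]$. The set on which $\bar s\dot\alpha$ is within $\varepsilon$ of a positive integer has measure decreasing to that of $Z$ as $\varepsilon\downarrow0$, so there are $o(K)$ such indices.

At most countably many level sets of $\dot\alpha$ have positive measure. Hence, under Assumption~\ref{ass:reg} alone, the conclusion of Theorem~\ref{thm:bounded} holds for all $\bar s$ outside a countable set. Appendix~\ref{sec:example} shows that exceptional values do occur.

\begin{thebibliography}{11}

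\bibitem[Austin et~al.(2021)]{austin2021}
J.~Austin, D.~D. Johnson, J.~Ho, D.~Tarlow, and R.~van den Berg.
\newblock Structured denoising diffusion models in discrete state-spaces.
\newblock \emph{Advances in Neural Information Processing Systems}, 34:17981--17993, 2021.

\bibitem[Berta et~al.(2023)]{BGK}
M.~Berta, L.~Gavalakis, and I.~Kontoyiannis.
\newblock A third information-theoretic approach to finite de Finetti theorems.
\newblock \emph{arXiv preprint arXiv:2304.05360}, 2023.

\bibitem[Brand\~ao and Harrow(2017)]{BH}
F.~G. S.~L. Brand\~ao and A.~W. Harrow.
\newblock Quantum de Finetti theorems under local measurements with applications.
\newblock \emph{Communications in Mathematical Physics}, 353(2):469--506, 2017.

\bibitem[Chen et~al.(2025)]{CCL}
S.~Chen, K.~Cong, and J.~Li.
\newblock Optimal inference schedules for masked diffusion models.
\newblock \emph{arXiv preprint arXiv:2511.04647}, 2025.

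\bibitem[Cover and Thomas(2006)]{CT}
T.~M. Cover and J.~A. Thomas.
\newblock \emph{Elements of Information Theory}.
\newblock Wiley-Interscience, 2nd edition, 2006.

\bibitem[Lavenant and Zanella(2025)]{LZ}
H.~Lavenant and G.~Zanella.
\newblock Error bounds and optimal schedules for masked diffusions with factorized approximations.
\newblock \emph{arXiv preprint arXiv:2510.25544}, 2025.

\bibitem[Li and Cai(2025)]{LiCai}
G.~Li and C.~Cai.
\newblock Breaking AR's sampling bottleneck: Provable acceleration via diffusion language models.
\newblock \emph{arXiv preprint arXiv:2505.21400}, 2025.

\bibitem[Sahoo et~al.(2024)]{sahoo2024}
S.~Sahoo, M.~Arriola, Y.~Schiff, A.~Gokaslan, E.~Marroquin, J.~Chiu, A.~Rush, and V.~Kuleshov.
\newblock Simple and effective masked diffusion language models.
\newblock \emph{Advances in Neural Information Processing Systems}, 37:130136--130184, 2024.

\bibitem[Secchi and Zanella(2026)]{SZ}
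C.~Secchi and G.~Zanella.
\newblock Schedule optimization for tau-leaping in masked discrete diffusion.
\newblock \emph{arXiv preprint arXiv:2609.21960}, 2026.

\bibitem[Shi et~al.(2024)]{shi2024}
J.~Shi, K.~Han, Z.~Wang, A.~Doucet, and M.~Titsias.
\newblock Simplified and generalized masked diffusion for discrete data.
\newblock \emph{Advances in Neural Information Processing Systems}, 37:103131--103167, 2024.

\bibitem[Wainwright(2026)]{W}
M.~J. Wainwright.
\newblock The data geometry of masking diffusion: Certified-optimal schedules via unmasking growth complexity.
\newblock \emph{arXiv preprint arXiv:2608.13520}, 2026.

\end{thebibliography}

\appendix

\section{Toy example: duplicated bits}\label{sec:example}

We show that the hypothesis on $\dot\alpha$ cannot be deleted from Theorem~\ref{thm:bounded}, even for smooth curves.

Let $\pi^N$ be the law of $\lfloor N/2\rfloor$ independent fair bits, each written twice, with one constant coordinate appended if $N$ is odd. For fixed $\sigma$, the conditional mutual information in \eqref{eq:delta} is $\log2$ if $\sigma_i$ and $\sigma_j$ index the two copies of a bit, and $0$ otherwise. Thus $\delta^N_i$ does not depend on $i$, and $g\equiv1$. We take $N=2K$, so that $\bar s=2$. By Lemma~\ref{lm:pairs} and $\sum_ks_k=2K$,
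\begin{equation}\label{eq:bits}
\frac{A^N(\ba)}{D(\pi^N)}=\frac1{2K-1}\sum_{k=1}^K\binom{s_k}2\ \ge\ \frac12+\frac1{4K}\sum_{k=1}^K(s_k-2)^2 .
\end{equation}

Choose primes $K_1\ge11$ and $K_{n+1}\ge K_n^2$, so that $\sum_n1/K_n\le1/10$. Let $U_n$ be the union of the open intervals of radius $K_n^{-2}$ centred at the points $k/K_n$ with $k$ odd and $0<k<K_n$, and let $U=\bigcup_nU_n\subset(0,1)$. Summing one smooth bump for each interval, with sufficiently small coefficients, gives a smooth $\phi\ge0$ that is positive exactly on $U$ and satisfies $|\dot\phi|\le1/8$. Set $\alpha_t=t+\phi(t)$. Since $B(2+v)=1+\frac32v+\frac12|v|$ for $|v|\le1$, the limit predicted by \eqref{eq:limitB} is
\[
\frac12+\frac12\int_0^1|\dot\phi(t)|\,\rmd t\le\frac9{16}.
\]

Now let $K=K_n$, so that $a_k=2k+\lceil2K\phi(k/K)\rceil$. For odd $k<K$ we have $a_k>2k$. For even $k$ we have $a_k=2k$ unless $k/K\in U$, and we count these exceptions. None lies in $U_n$. None lies in $U_m$ with $m>n$, because the centres of its intervals are at distance at least $1/(KK_m)>K_m^{-2}$ from $k/K$. For $m<n$, the set $U_m$ contains at most $K/K_m+K_m/2$ points $k/K$. As $\sum_{m<n}K_m\le2\sqrt K$, there are at most $(1/10+o(1))K$ exceptions in all.

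Each exception affects at most two blocks, so $s_k\neq2$ for at least $(4/5-o(1))K$ indices. Along the sequence $K=K_n$, the ratio in \eqref{eq:bits} therefore has lower limit at least $7/10$, which exceeds $9/16$.

\end{document}
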